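# A rescaled splitting method that converges quadratically on every semidefinite program with a KKT point

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong proved that the Douglas–Rachford (DR) splitting method has $o(1/\epsilon)$ iteration complexity on every semidefinite program with a KKT point. We show that the same assumption suffices for quadratic convergence. Strict complementarity, nondegeneracy, uniqueness and Slater's condition are not required. Our method follows an infeasible central path. It corrects by a relaxed DR step for the barrier problem in a changing metric, and it predicts by extrapolating a Cholesky factor. The key fact is that the flag of subspaces along which the path degenerates is always a regular zero of a computable system of equations of polynomial size. After finitely many iterations, one splitting step and at most two Gauss–Newton steps square the path parameter, and the iterates converge R-quadratically to a KKT point. Accuracy $\epsilon$ in the distance to that point thus takes at most $c+3\log_2\log_2(1/\epsilon)$ steps, where only the additive constant $c$ depends on the problem. The usual global bounds for path following hold as well. The results are for exact real arithmetic, and the steps have the polynomial cost of a second-order method.

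**Keywords** Semidefinite programming · Douglas–Rachford splitting method · Quadratic convergence · Strict complementarity · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 65K05

## 1 Introduction

Write $S^n$ for the space of real symmetric $n\times n$ matrices. Given a linear map $\mathcal A:S^n\to R^m$, a vector $b\in R^m$ and $C\in S^n$, we consider the semidefinite program (SDP)

$$\text{Minimize }\langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0,\tag{1}$$

and its dual

$$\text{Maximize } b^Ty\quad\text{subject to}\quad Z=C-\mathcal A^*(y),\quad Z\succeq0.\tag{2}$$

The following is our only assumption, and it is in force throughout.

**Assumption 1** There is a KKT point $(X^*,y^*,Z^*)$. That is, $X^*$ is feasible for (1), $(y^*,Z^*)$ is feasible for (2), and $\langle X^*,Z^*\rangle=0$.

Under this assumption, Dong [1] applied the DR method of Lions and Mercier [2] to the optimality conditions. With $[\cdot]_+$ denoting projection onto the semidefinite cone, he showed that the merit function

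$$f(X,y)=\|\mathcal A(X)-b\|^2+\|X-[X-C+\mathcal A^*(y)]_+\|_F^2$$

is $o(1/k)$ at the $k$th iterate. He also warned that a small value of $f$ need not place the iterate near a solution [1, Sect. 6.5], and proposed to finish with a high-accuracy method such as that of Davi and Jarre [3].

The warning is well founded. Without strict complementarity, the distance to the solution set can behave like the residual raised to an exponentially small power [4]; see also [5,6]. High accuracy is therefore needed most on degenerate problems, and these are the problems that the fast local theories exclude.

For splitting methods, linear convergence holds when the limit is strictly complementary [7,8]. In general one has sublinear rates from Hölder error bounds [9], and long slow phases are observed [10]. Interior-point methods converge superlinearly under strict complementarity [11–13], and quadratically when nondegeneracy is added [14]. A smoothing Newton method converges quadratically without strict complementarity, but under primal and dual nondegeneracy [15].

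For monotone linear complementarity problems, strict complementarity was removed in the 1990s [16,17]. There the degenerate variables all have order $\sqrt\mu$, where $\mu$ is the central path parameter. In an SDP, the eigenvalues can vanish at many different rates that are unknown in advance, and the eigenvectors move as well. This leads to the question studied here: *does Assumption 1 alone permit quadratic convergence, with a bounded number of Newton-like steps per iteration?*

We show that it does. The Cholesky factor of the primal central path has the form

$$G(\mu)=F\mu^{\Gamma}\big(I+o(1)\big)T_*^{-1},$$

with constant matrices $F,T_*$ and a diagonal matrix $\Gamma$ of exponents. The tangent to the path gives estimates of $\Gamma$ and $T_*$. To jump from $\mu$ to $\mu^2$, however, we need far more accurate knowledge of the nested subspaces spanned by the columns of $F$ in order of increasing exponent. We call this chain of subspaces the *flag* of the path.

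The paper makes two contributions. The first is a regularity theorem. However degenerate the SDP is, its flag solves a system of $O(n^4)$ equations in $O(n^2)$ unknowns whose Jacobian is injective (Theorem 2).

The second is a method built on this system. The infeasibilities and the complementarity gap of its iterates are $O(\mu_k)$, where $\mu_{k+1}=\mu_k^2$. For all large $k$, an iteration uses one splitting step and at most two Gauss–Newton steps (Theorem 3). A variant has Q-quadratically convergent iterates and an asymptotically exact estimate of the distance to the limit (Theorem 4). We know of no earlier method with steps of polynomial cost that has been shown to converge quadratically under Assumption 1 alone.

Unlike the method of [1], ours solves a new linear system at every step, and it can equally be regarded as an interior-point method. We work in exact real arithmetic and allow spectral decompositions and real powers. We give no bound on the index at which the quadratic phase begins.

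Section 2 describes the splitting step and the central path, and Sect. 3 states the method. The main theorems are proved in Sect. 4. Section 5 identifies the ideas taken from earlier work. Section 6 treats the subproblems and the stopping criterion, Sect. 7 works out an example, and Sect. 8 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A *factor* is a lower triangular matrix with positive diagonal. For $X\succ0$, $\operatorname{chol}(X)$ is the factor $G$ with $GG^T=X$. We set $\mu^M=\exp(M\log\mu)$. Constants in $O(\cdot)$ may depend on the problem, but never on $\mu$, $G$ or $k$.

Let $L=\ker\mathcal A$, and fix $B\in S^n$ with $\mathcal A(B)=b$. The map $\mathcal A$ need not be surjective. For $0<\mu\le1$, put

$$B_\mu=B+\mu(I-B),\qquad C_\mu=C+\mu(I-C),$$

and consider the system

$$X\in B_\mu+L,\qquad Z\in C_\mu+L^\perp,\qquad XZ=\mu I,\qquad X,Z\succ0.\tag{3}$$

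The two affine spaces contain the positive definite matrices

$$\hat X=(1-\mu)X^*+\mu I,\qquad \hat Z=(1-\mu)Z^*+\mu I,$$

respectively. The existence theorem for central paths of strictly feasible primal–dual pairs [18] therefore shows that (3) has a unique solution $(X(\mu),Z(\mu))$. Put $G(\mu)=\operatorname{chol}(X(\mu))$, and note that $G(1)=I$.

For an invertible matrix $G$, let $\Pi_G$ be the orthogonal projection onto $L_G=G^{-1}LG^{-T}$. Then $\Pi_G^\perp=\mathrm{Id}-\Pi_G$ projects onto $G^TL^\perp G$. Define

$$D=D(G,\mu)=\Pi_G^\perp\big(G^{-1}B_\mu G^{-T}-I\big)-\Pi_G\big(\mu^{-1}G^TC_\mu G-I\big)$$

and $\delta(G,\mu)=\|D\|$. Since the two terms are orthogonal,

$$\delta(G,\mu)^2=\min_{X\in B_\mu+L,\ Z\in C_\mu+L^\perp}\Big\{\|G^{-1}XG^{-T}-I\|^2+\|\mu^{-1}G^TZG-I\|^2\Big\}.\tag{4}$$

In particular, $\delta$ depends on $G$ only through $GG^T$, and it vanishes exactly when $GG^T=X(\mu)$. Inserting $(X(\mu),Z(\mu))$ in (4) gives

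$$\delta(G(\mu)E,\mu)=O(\|E-I\|)\quad\text{as }E\to I.\tag{5}$$

With $(G,\mu)$ we associate the matrices

$$X=G(I+D)G^T\in B_\mu+L,\qquad Z=\mu G^{-T}(I-D)G^{-1}\in C_\mu+L^\perp.\tag{6}$$

They satisfy $\langle X,Z\rangle=\mu(n-\delta^2)$, and they are positive definite if $\delta<1$.

The matrix $D$ is a DR residual. To see this, put $\tilde B=G^{-1}B_\mu G^{-T}$ and $\tilde C=\mu^{-1}G^TC_\mu G$. Split the scaled barrier problem into $-\log\det X$ and the restriction of $\langle\tilde C,X\rangle$ to $\tilde B+L_G$. The two proximal maps are

$$p_1(W)=\tfrac12\big(W+(W^2+4I)^{1/2}\big),\qquad p_2(W)=\Pi_G(W-\tilde C)+\Pi_G^\perp\tilde B.$$

At $W=0$, the DR displacement $p_2(2p_1(W)-W)-p_1(W)$ equals $D$. We use the relaxation factor $2$, which is the Peaceman–Rachford case, and absorb the new point $p_1(2D)$ into the scaling. This gives the *splitting step*

$$G^+=\operatorname{chol}(GYG^T),\qquad Y=D+(I+D^2)^{1/2}.\tag{7}$$

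**Lemma 1** *Let $G$ be a factor with $\delta=\delta(G,\mu)\le1/2$. Then $\delta(G^+,\mu)\le\delta^2$ and $G=G(\mu)(I+O(\delta))$.*

*Proof* Let $d_i$ be the eigenvalues of $D$, and put $s_i=(1+d_i^2)^{1/2}$. The eigenvalues of $Y$ are $\lambda_i=s_i+d_i$, and $\lambda_i^{-1}=s_i-d_i$. Apply (4) at $GY^{1/2}$ to the pair (6). Since $d_i^2\le1/4$, we obtain

$$\delta(G^+,\mu)^2\le\sum_i(s_i-1)^2(\lambda_i^{-2}+\lambda_i^2)\le\sum_i\frac{d_i^4}{4}(2+4d_i^2)\le\delta^4.$$

Moreover $|\log\lambda_i|\le|d_i|$, so

$$e^{-\delta}GG^T\preceq G^+(G^+)^T\preceq e^{\delta}GG^T.$$

If (7) is repeated, the residual norms have sum at most $2\delta$. Hence the matrices $GG^T$ converge to a positive definite matrix with zero residual, which must be $X(\mu)$. It follows that $G(\mu)^{-1}G$ is the Cholesky factor of a matrix with spectrum in $[e^{-2\delta},e^{2\delta}]$. This proves the second claim. □

To follow changes in $\mu$, we define

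$$U=\mu\,\Pi_G^\perp\big(G^{-1}(I-B)G^{-T}\big),\qquad V=\mu^{-1}\Pi_G(G^TCG).$$

Let $M(G,\mu)$ be the lower triangular matrix $M$ with $M+M^T=U+V$.

Let $r$ be the larger of the spectral-norm distances from $I$ to $B+L$ and to $C+L^\perp$, and put

$$\xi=\operatorname{tr}X^*+\operatorname{tr}Z^*,\qquad \kappa=\sqrt n+r(n+\xi).$$

If $X=Z=I$ is feasible, then $\kappa=\sqrt n$. If the data are scaled so that $X^*,Z^*\preceq I$, then $\kappa\le4n$.

**Lemma 2** *Let $G$ be a factor with $\delta=\delta(G,\mu)\le1/4$. Then:*

(a) *the pair (6) satisfies $\operatorname{tr}X+\operatorname{tr}Z\le2n+\xi$, and $\|U\|+\|V\|\le3\kappa$;*

(b) *if $s=1/(4+4\|U+V\|)$ and $\mu/(1+s)\le\mu'\le\mu$, then $\delta(G,\mu')\le1/2$;*

(c) $M(G,\mu)=M(G(\mu),\mu)+O(\delta)$.

*Proof* (a) From $\langle X-\hat X,Z-\hat Z\rangle=0$ we get

$$\mu(\operatorname{tr}X+\operatorname{tr}Z)\le\langle X,\hat Z\rangle+\langle\hat X,Z\rangle=\langle X,Z\rangle+\langle\hat X,\hat Z\rangle\le\mu(2n+\xi).$$

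Next, $V=\Pi_G(I-D)-\Pi_G(G^T(I-C)G)$. In this formula and in the definition of $U$, we may replace $C$ and $B$ by any elements of $C+L^\perp$ and $B+L$. Therefore

$$\|U\|+\|V\|\le\sqrt n+\tfrac14+r\big(\mu\|G^{-1}\|^2+\|G\|^2\big).$$

By (6), the last parenthesis is at most $\frac43(\operatorname{tr}Z+\operatorname{tr}X)$. This proves (a).

(b) We have

$$D(G,\mu')=D(G,\mu)+(\mu'/\mu-1)U-(\mu/\mu'-1)V.$$

Since $U\perp V$, the change has norm at most $s\|U+V\|\le1/4$.

(c) By Lemma 1, $G=G(\mu)E$ with $E=I+O(\delta)$. Hence $\Pi_G=\Pi_{G(\mu)}+O(\delta)$. If $U_0,V_0$ are the values of $U,V$ at $G(\mu)$, then

$$U=\Pi_G^\perp(E^{-1}U_0E^{-T}),\qquad V=\Pi_G(E^TV_0E).$$

The claim follows because $U_0$ and $V_0$ are bounded by (a). □

A *short step towards* $\bar\mu<\mu$ replaces $\mu$ by $\max\{\bar\mu,\mu/(1+s)\}$ and then applies (7) once. By Lemmas 1 and 2, it preserves the condition $\delta\le1/4$, and $s\ge1/(16\kappa)$.

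We next describe the end of the path.

**Lemma 3** *There are a number $\eta=1/q$ with $q$ a positive integer, an invertible matrix $F$, a unit lower triangular matrix $T_*$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $0\le\gamma_i\le1/2$, such that, as $\mu\to0$,*

$$G(\mu)T_*=F\mu^\Gamma\big(I+O(\mu^\eta)\big),\qquad M(G(\mu),\mu)=T_*\Gamma T_*^{-1}+O(\mu^\eta).\tag{8}$$

*Here $(T_*)_{ij}=0$ whenever $i\ne j$ and $\gamma_i=\gamma_j$. Moreover, for small $\mu$, the pair $(X(\mu),Z(\mu))$ is a convergent power series in $\mu^\eta$, and its constant term $(X^\infty,Z^\infty)$ is part of a KKT point.*

*Proof* By (3), the function $G(\mu)$ is semialgebraic. By Puiseux's theorem, for small $\mu$ it is a convergent Laurent series in some $\mu^{1/q}$, with finitely many negative powers. The same holds for $X(\mu)$ and $Z(\mu)$, which are bounded by Lemma 2(a). Passing to the limit in (3) proves the last statement.

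Differentiate the relations

$$X(\mu)\in B_\mu+L,\qquad X(\mu)^{-1}\in\mu^{-1}C+I-C+L^\perp.$$

They show that $H=\mu G^{-1}X'G^{-T}$ satisfies $\Pi_G^\perp H=U$ and $\Pi_GH=V$, where $G=G(\mu)$. Since $G^{-1}G'$ is lower triangular, it follows that

$$\mu G'(\mu)=G(\mu)M(G(\mu),\mu).\tag{9}$$

Thus $M(G(\mu),\mu)$ is also a Laurent series in $\mu^\eta$. It is bounded by Lemma 2(a), so it equals $M_*+O(\mu^\eta)$ for a lower triangular matrix $M_*$.

For $v\ne0$, call the smallest exponent in the row vector $v^TG(\mu)$ the order of $v$. The vectors of order at least $t$, together with zero, form a subspace, and these subspaces form a finite chain. Choose a basis $v_1,\dots,v_n$ such that each subspace in the chain is spanned by some of the $v_i$. Write

$$v_i^TG(\mu)=\mu^{\gamma_i}\big(\ell_i+O(\mu^\eta)\big),\qquad \ell_i\ne0.$$

Comparing leading terms in (9) gives $\ell_iM_*=\gamma_i\ell_i$. Rows $\ell_i$ with the same $\gamma_i$ are independent, because a dependence would give a combination of the corresponding $v_i$ of higher order. Eigenspaces for different eigenvalues are independent as well. Hence the matrix $Q$ with rows $\ell_i$ is invertible. If $F_0^{-1}$ has rows $v_i^T$, then

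$$G(\mu)=F_0\mu^\Gamma\big(Q+O(\mu^\eta)\big),\qquad QM_*=\Gamma Q.$$

Since $M_*$ is triangular, we may number the $v_i$ so that $\gamma_i=(M_*)_{ii}$.

Fix an eigenvalue $\gamma$, and let $I_\gamma=\{i:\gamma_i=\gamma\}$. The first nonzero coordinate of a right eigenvector of $M_*$ for $\gamma$ has its index in $I_\gamma$. The eigenspace has dimension $|I_\gamma|$, so it projects bijectively onto these coordinates. For $j\in I_\gamma$, take as column $j$ of $T_*$ the eigenvector that projects to the $j$th unit vector. Then $T_*$ has the stated form, and $M_*T_*=T_*\Gamma$.

The matrix $QT_*$ commutes with $\Gamma$, so (8) holds with $F=F_0QT_*$. Finally, the boundedness of $X(\mu)$ gives $\gamma_i\ge0$, and that of $\mu X(\mu)^{-1}$ gives $\gamma_i\le1/2$. □

By (8), the rank of $X^\infty$ is the number of exponents equal to $0$, and the rank of $Z^\infty$ is the number equal to $1/2$. Intermediate exponents occur exactly when the limit is not strictly complementary.

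## 3 Method

We first explain what has to be computed. Suppose that we know $F\mu^\Gamma E$ with $E$ close to $I$, and multiply it by $\mu^\Gamma$ in order to reach the parameter $\mu^2$. The result is

$$F(\mu^2)^\Gamma\,\big(\mu^{-\Gamma}E\mu^\Gamma\big).$$

The entries $E_{ij}$ with $\gamma_i>\gamma_j$ are magnified by as much as $\mu^{-1/2}$, while the other entries are not magnified. The magnified entries represent the error in the flag. We shall remove them without knowing $F$.

Let $\mathcal V=S^n\times S^n\times R\times R$, with coordinates $X_{ij}$, $Z_{ij}$ $(i\le j)$, $\tau$ and $\nu$. The scaled linear constraints are recorded in the subspace

$$\begin{aligned}\mathcal S(G,\mu)=\big\{&(G^{-1}XG^{-T},\ \mu^{-1}G^TZG,\ \tau,\ \mu^{-1}\nu):\ \tau,\nu\in R,\\ &X\in\tau B+\nu(I-B)+L,\ \ Z\in\tau C+\nu(I-C)+L^\perp\big\},\end{aligned}$$

which has dimension $d=n(n+1)/2+2$. Exponents $\gamma_1,\dots,\gamma_n$ assign to the coordinates the *weights*

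$$w(X_{ij})=\gamma_i+\gamma_j,\quad w(Z_{ij})=1-\gamma_i-\gamma_j,\quad w(\tau)=0,\quad w(\nu)=1.\tag{10}$$

As in linear programming, a set $J$ of $d$ coordinates is *basic* for a $d$-dimensional subspace $\mathcal S$ if $\mathcal S$ is described by equations

$$u_\alpha=\sum_{\beta\in J}\Phi^J_{\alpha\beta}(\mathcal S)\,u_\beta,\qquad\alpha\notin J.$$

We call $\Phi^J(\mathcal S)$ the *tableau*.

To choose $J$, apply Gauss–Jordan elimination to $d$ rows spanning $\mathcal S$, pivoting in each row in turn on an entry of largest modulus. A row has entries of modulus at most one when it is normalized, and each later elimination at most doubles this bound. Hence this *pivoting rule* gives $|\Phi^J_{\alpha\beta}|\le2^{d-1}$.

For a space $\mathcal N$ of matrices defined by a zero pattern, $[E]_{\mathcal N}$ denotes the orthogonal projection of $E$ onto $\mathcal N$.

**Method 1**

*Step 0.* Define $\mu_k=2^{-2^k}$, $\omega_k=2^{-k}$ and $\epsilon_k=8^{-k}/4$. Starting from $(G,\mu)=(I,1)$, take short steps until $\mu=\mu_0$, and call the result $G_0$. Set $K_0=I$ and $k:=0$.

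*Step 1 (exponents).* Compute $M=M(G_k,\mu_k)$. Put $\hat\gamma_i=M_{ii}$ and $\hat\Gamma=\operatorname{diag}(\hat\gamma_i)$. Let $T_k$ be the unit lower triangular matrix whose entries for $i>j$ are given recursively by

$$(T_k)_{ij}=\begin{cases}\displaystyle\frac1{\hat\gamma_j-\hat\gamma_i}\sum_{l=j}^{i-1}M_{il}(T_k)_{lj},&|\hat\gamma_i-\hat\gamma_j|>\omega_k,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{11}$$

Let $\hat w$ be the weights (10) defined by the $\hat\gamma_i$, and put

$$\mathcal N_k=\{N:\ N_{ij}=0\text{ unless }\hat\gamma_i-\hat\gamma_j>\omega_k\}.$$

*Step 2 (flag).* Choose $J$ for $\mathcal S(G_kT_k,\mu_k)$ by the pivoting rule. For those $N\in\mathcal N_k$ for which $J$ remains basic, define

$$\Psi_k(N)=\Big(\Phi^J_{\alpha\beta}\big(\mathcal S(G_kT_k(I+N),\mu_k)\big):\ \alpha\notin J,\ \beta\in J,\ \hat w_\alpha-\hat w_\beta>\omega_k\Big).$$

Consider the linear system

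$$\big[K_k^{-1}G_kT_k(I+N)\big]_{\mathcal N_k}=0,\qquad N\in\mathcal N_k.\tag{12}$$

If it has a unique solution, and this solution has norm at most $\omega_k$ and lies in the domain of $\Psi_k$, start from it. Otherwise start from $N=0$. Take *Gauss–Newton steps*

$$N:=N-\Psi_k'(N)^\dagger\,\Psi_k(N),$$

where $\dagger$ denotes the pseudoinverse. Stop as soon as $\|\Psi_k(N)\|\le\mu_k^2$, or $k$ steps have been taken, or the next point would leave the domain.

*Step 3 (prediction).* Set

$$K_{k+1}=G_kT_k(I+N)\mu_k^{\hat\Gamma},\qquad \bar G=\operatorname{chol}\big(K_{k+1}T_k^{-1}T_k^{-T}K_{k+1}^T\big).$$

If $\delta(\bar G,\mu_{k+1})>1/2$, reject this prediction. In that case obtain $\bar G$ by short steps from $(G_k,\mu_k)$ to $\mu_{k+1}$.

*Step 4 (correction).* Starting from $\bar G$, apply (7) with $\mu=\mu_{k+1}$ at least once, and until $\delta\le\epsilon_{k+1}$. Call the result $G_{k+1}$, set $k:=k+1$, and return to Step 1.

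The iterate $(X^k,Z^k)$ is the pair (6) at $(G_k,\mu_k)$. The multiplier $y^k$ is the least-norm solution of $\mathcal A^*(y)=C_{\mu_k}-Z^k$.

We measure the work by the number of splitting steps and Gauss–Newton steps, including the splitting steps inside short steps. Apart from these, an iteration uses a fixed number of linear algebra computations of polynomial size. Since the sequence $\mu_k$ is prescribed, what has to be proved is that following it is cheap.

## 4 Convergence properties

We begin with a global bound, which holds whether or not the predictions are accepted.

**Theorem 1** *Under Assumption 1, Method 1 is well defined. Its iterates satisfy $X^k,Z^k\succ0$ and*

$$\begin{gathered}\mathcal A(X^k)-b=\mu_k(\mathcal A(I)-b),\qquad Z^k+\mathcal A^*(y^k)-C=\mu_k(I-C),\\ (n-\tfrac1{16})\mu_k\le\langle X^k,Z^k\rangle\le n\mu_k,\end{gathered}\tag{13}$$

*and $f(X^k,y^k)=O(\mu_k)$. For $0<\epsilon\le1/2$, an iterate with $\mu_k\le\epsilon$ is reached within $c_0\kappa\log(1/\epsilon)$ steps, where $c_0$ is an absolute constant.*

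*Proof* Every $N\in\mathcal N_k$ is nilpotent, so $I+N$ and $K_{k+1}$ are invertible. Lemmas 1 and 2 show that all loops terminate and that $\delta(G_k,\mu_k)\le1/4$. Thus (13) follows from (6).

For $X,Z\succeq0$, put $E=X-[X-Z]_+=Z-[Z-X]_+$. Then

$$\langle X,Z\rangle=\|E\|^2+\langle X,[Z-X]_+\rangle+\langle Z,[X-Z]_+\rangle\ge\|E\|^2.$$

Together with (13) and the nonexpansiveness of $[\cdot]_+$, this gives the bound on $f$.

With absolute constants, Step 0 takes $O(\kappa)$ short steps. Iteration $j$ takes at most $j$ Gauss–Newton steps, $O(\kappa2^j)$ short steps, and $O(\log(j+2))$ further splitting steps. The first $k$ with $\mu_k\le\epsilon$ satisfies $2^k\le2\log_2(1/\epsilon)$. Summing over $j<k$ proves the last claim. □

We now study the equations of Step 2. From here on, $w$ denotes the weights defined by the true exponents of Lemma 3. Put

$$\mathcal N=\{N:N_{ij}=0\text{ unless }\gamma_i>\gamma_j\},\qquad \mathcal P=\{E:[E]_{\mathcal N}=0\}.$$

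When the indices are sorted by exponent, $\mathcal P$ is an algebra of block triangular matrices. It is therefore closed under products and inverses.

For invertible $E$, define

$$\sigma_E(X,Z,\tau,\nu)=(E^{-1}XE^{-T},\ E^TZE,\ \tau,\ \nu),$$

so that $\mathcal S(GE,\mu)=\sigma_E\mathcal S(G,\mu)$. Let $\mathcal S_\mu=\mathcal S(F\mu^\Gamma,\mu)$. Finally, let $\Phi^J_>(\mathcal S)$ be the vector of the tableau entries with $w_\alpha>w_\beta$.

**Theorem 2** *Under Assumption 1, the subspaces $\mathcal S_\mu$ converge to a $d$-dimensional subspace $\mathcal S_0$ as $\mu\to0$. For every $J$ that is basic for $\mathcal S_0$, the following hold.*

(a) *If $E\in\mathcal P$ is invertible and $J$ is basic for $\sigma_E\mathcal S_\mu$, then $\Phi^J_>(\sigma_E\mathcal S_\mu)=0$.*

(b) *The derivative at $N=0$ of the map $N\mapsto\Phi_>^J(\sigma_{I+N}\mathcal S_0)$ is injective on $\mathcal N$.*

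*Proof* Let $\mathcal V_{\le t}$ be the span of the coordinate vectors of weight at most $t$. Call a vector homogeneous if all its nonzero coordinates have the same weight. By (10), $\mathcal S_\mu$ is obtained from $\mathcal S_1$ by multiplying each coordinate $\alpha$ by $\mu^{-w_\alpha}$.

Choose a basis of $\mathcal S_1$ such that every $\mathcal S_1\cap\mathcal V_{\le t}$ is spanned by some of its members. The components of highest weight of these vectors are linearly independent. If a basis vector has highest weight $t$, then $\mu^t$ times its image in $\mathcal S_\mu$ tends to its component of weight $t$. Hence $\mathcal S_\mu$ converges to a subspace $\mathcal S_0$ spanned by homogeneous vectors, and

$$\dim(\mathcal S_\mu\cap\mathcal V_{\le t})=\dim(\mathcal S_0\cap\mathcal V_{\le t})=|\{\beta\in J:w_\beta\le t\}|.\tag{14}$$

The second equality holds because the projection of $\mathcal S_0$ onto the coordinates in $J$ is a bijection that preserves weights.

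(a) For $E\in\mathcal P$, the matrix $E^{-1}$ maps $e_j$ into the span of the $e_i$ with $\gamma_i\le\gamma_j$. The matrix $E^T$ maps $e_j$ into the span of those with $\gamma_i\ge\gamma_j$. By (10), $\sigma_E$ therefore preserves every $\mathcal V_{\le t}$, and (14) also holds for $\mathcal S=\sigma_E\mathcal S_\mu$.

The projection of $\mathcal S\cap\mathcal V_{\le t}$ onto the coordinates $\{\beta\in J:w_\beta\le t\}$ is injective, and hence bijective. Take $t=w_\beta$. The vector of $\mathcal S$ whose $J$-part is the $\beta$th unit vector then lies in $\mathcal V_{\le w_\beta}$. This is (a).

(b) The derivative of $\sigma_{I+N}$ at zero in the direction $N\in\mathcal N$ is

$$\dot\sigma_N(X,Z,\tau,\nu)=(-NX-XN^T,\ N^TZ+ZN,\ 0,\ 0).$$

It maps a homogeneous vector to a sum of vectors of strictly larger weight.

For $\beta\in J$, let $u^\beta\in\mathcal S_0$ be the vector whose $J$-part is the $\beta$th unit vector. It is homogeneous of weight $w_\beta$. Hence the map

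$$\pi(u)=u_{J^c}-\Phi^J(\mathcal S_0)u_J$$

preserves weights, and its kernel is $\mathcal S_0$. Differentiating the defining equations of the tableau shows that the derivative of its column $\beta$ is $\pi(\dot\sigma_Nu^\beta)$. The entries of this vector with $w_\alpha\le w_\beta$ are automatically zero. Consequently, if $N$ lies in the kernel of the derivative in (b), then all entries are zero, and

$$\dot\sigma_N\mathcal S_0\subseteq\mathcal S_0.\tag{15}$$

We show that (15) forces $N=0$. By (3), $\mathcal S_\mu$ contains $(W_\mu,W_\mu^{-1},1,1)$, where

$$W_\mu=(F\mu^\Gamma)^{-1}X(\mu)(F\mu^\Gamma)^{-T}.$$

By (8), $W_\mu\to W=T_*^{-1}T_*^{-T}\succ0$. Thus $(W,W^{-1},1,1)\in\mathcal S_0$. The components of this vector of weights $0$ and $1$ also lie in $\mathcal S_0$, and they have $(\tau,\nu)=(1,0)$ and $(0,1)$. It follows that

$$\mathcal S_0^\circ=\mathcal S_0\cap\{\tau=\nu=0\}$$

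has dimension $d-2$.

The subspaces $\mathcal S_\mu\cap\{\tau=\nu=0\}$ have dimension $d-2$ as well. Each of their limit points is contained in $\mathcal S_0^\circ$, so they converge to $\mathcal S_0^\circ$. On these subspaces the first two components are orthogonal, because $L\perp L^\perp$. The same is therefore true on $\mathcal S_0^\circ$.

Now put $\Delta=NW+WN^T$. By (15),

$$\dot\sigma_N(W,W^{-1},1,1)=(-\Delta,\ W^{-1}\Delta W^{-1},\ 0,\ 0)\in\mathcal S_0^\circ.$$

Orthogonality gives $\|W^{-1/2}\Delta W^{-1/2}\|^2=0$. Hence $W^{-1/2}NW^{1/2}$ is skew-symmetric. It is also nilpotent, so it is zero. □

Note that (a) is an exact identity for positive $\mu$. This is what allows the flag to be computed far more accurately than the error term in (8) would suggest. We can now prove the main result.

**Theorem 3** *Under Assumption 1, there is an index $k_0$, depending on the problem, such that every iteration $k\ge k_0$ of Method 1 accepts its prediction and uses one splitting step and at most two Gauss–Newton steps. There are a KKT point $(X^\infty,y^\infty,Z^\infty)$ and a number $\rho\in(0,1)$ such that*

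$$\|X^k-X^\infty\|+\|y^k-y^\infty\|+\|Z^k-Z^\infty\|=O\big(\rho^{2^k}\big).\tag{16}$$

*Consequently, for $0<\epsilon\le1/2$, both this error and $f(X^k,y^k)$ are at most $\epsilon$ after*

$$c+3\log_2\log_2(1/\epsilon)$$

*steps, where $c$ depends on the problem but not on $\epsilon$.*

*Proof* Put $\delta_k=\delta(G_k,\mu_k)$ and $a_k=\delta_k+\mu_k^\eta$. Step 4 ensures that $a_k=O(8^{-k})$, regardless of which predictions were accepted. All statements below are for sufficiently large $k$.

*The exponents.* By Lemma 2(c) and (8), the matrix in Step 1 is $M=T_*\Gamma T_*^{-1}+O(a_k)$. Hence $\hat\Gamma=\Gamma+O(a_k)$. Since $a_k=o(\omega_k)$ and $\omega_k\to0$, we have

$$\hat\gamma_i-\hat\gamma_j>\omega_k\iff\gamma_i>\gamma_j,\qquad \hat w_\alpha-\hat w_\beta>\omega_k\iff w_\alpha>w_\beta.$$

In particular, $\mathcal N_k=\mathcal N$. The matrix $T_*$ satisfies the limiting form of (11), whose denominators are nonzero. Thus $T_k=T_*+O(a_k)$. Lemma 1 and (8) now give

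$$G_kT_k=F\mu_k^\Gamma E_k,\qquad E_k=I+O(a_k).\tag{17}$$

*The flag.* By (17), $\mathcal S(G_kT_k,\mu_k)=\sigma_{E_k}\mathcal S_{\mu_k}\to\mathcal S_0$. The pivoting rule gives bounded tableaux, so every $J$ chosen infinitely often is basic for $\mathcal S_0$. There are only finitely many sets $J$.

For each of them, the map $(\mathcal S,N)\mapsto\Phi^J_>(\sigma_{I+N}\mathcal S)$ is smooth near $(\mathcal S_0,0)$. By Theorem 2(b), there is thus a fixed ball about $0$ in $\mathcal N$ on which $\Psi_k$ is defined and on which, uniformly in $k$, its first two derivatives are bounded and the smallest singular value of $\Psi_k'$ is bounded away from zero.

Since $E_k\to I$, the linear equation $[E_k(I+N)]_{\mathcal N}=0$ has a unique solution $N_k^*\in\mathcal N$, and $N_k^*=O(a_k)$. We have $E_k(I+N_k^*)\in\mathcal P$, so Theorem 2(a) gives $\Psi_k(N_k^*)=0$.

For a Gauss–Newton step $N\mapsto N^+$,

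$$N^+-N_k^*=\Psi_k'(N)^\dagger\big(\Psi_k(N_k^*)-\Psi_k(N)-\Psi_k'(N)(N_k^*-N)\big).$$

By Taylor's theorem, there is a constant $c_1$ such that, on a smaller fixed ball,

$$\begin{gathered}\|N^+-N_k^*\|\le c_1\|N-N_k^*\|^2,\\ c_1^{-1}\|N-N_k^*\|\le\|\Psi_k(N)\|\le c_1\|N-N_k^*\|.\end{gathered}\tag{18}$$

Either starting point allowed in Step 2 has norm at most $\omega_k$, and so it satisfies $c_1\|N-N_k^*\|\le1/8$. The iterates remain in the ball, and $k$ steps would reduce the error to $O(8^{-2^k})=O(\mu_k^3)$. Hence Step 2 ends with its residual test satisfied, and its output obeys

$$N=N_k^*+O(\mu_k^2).\tag{19}$$

If $\mathcal N=\{0\}$, these conclusions hold trivially.

*The prediction.* Conjugation by $\mu_k^{-\Gamma}$ multiplies entry $(i,j)$ by $\mu_k^{\gamma_j-\gamma_i}$. This number is at most $1$ at the positions allowed in $\mathcal P$, and at most $\mu_k^{-1/2}$ elsewhere. Also $\mu_k^{\hat\Gamma-\Gamma}=I+O(2^ka_k)$ is diagonal. From (17) and (19) we therefore get

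$$K_{k+1}=F\mu_{k+1}^\Gamma\big(\bar E_k+O(\mu_k^{3/2})\big),\tag{20}$$

where

$$\bar E_k=\mu_k^{-\Gamma}E_k(I+N_k^*)\mu_k^{\hat\Gamma}\in\mathcal P,\qquad \bar E_k=I+O(2^ka_k).$$

Comparing (20) with (8) at $\mu_{k+1}$ gives

$$K_{k+1}T_k^{-1}=G(\mu_{k+1})\big(I+O(2^ka_k)\big).$$

By (5), $\delta(\bar G,\mu_{k+1})=O(2^ka_k)=O(4^{-k})$, so the prediction is accepted. One splitting step reduces the residual to $O(4^ka_k^2)=O(16^{-k})$, which is less than $\epsilon_{k+1}$. Step 4 therefore takes exactly one step. Since $\mu_{k+1}^\eta\le a_k^2$, there is a constant $c_2\ge1$ with

$$a_{k+1}\le c_24^ka_k^2.\tag{21}$$

*The next starting point.* By (20) and by (17) at $k+1$,

$$K_{k+1}^{-1}G_{k+1}T_{k+1}=\bar E_k^{-1}E_{k+1}+O(\mu_k^{3/2})\longrightarrow I.$$

Thus the linear part of (12) at iteration $k+1$ tends to the identity on $\mathcal N$. Moreover $\bar E_k^{-1}E_{k+1}(I+N_{k+1}^*)\in\mathcal P$, so $N_{k+1}^*$ satisfies (12) up to $O(\mu_k^{3/2})$.

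Hence (12) has a unique solution, equal to $N_{k+1}^*+O(\mu_k^{3/2})$. Its norm is $O(8^{-k})$, so it is used as the starting point. By (18), two Gauss–Newton steps give a residual of size $O(\mu_k^6)=O(\mu_{k+1}^3)$, which passes the test. This proves the first assertion.

*The rate.* Put $v_k=c_24^{k+1}a_k$. Then $v_k\to0$, and (21) gives $v_{k+1}\le v_k^2$. Hence $a_k=O(\rho^{2^k})$ for some $\rho<1$.

The matrices $G(\mu)$ and $\sqrt\mu\,G(\mu)^{-1}$ are bounded. By (6) and Lemmas 1 and 3,

$$(X^k,Z^k)=(X(\mu_k),Z(\mu_k))+O(\delta_k)=(X^\infty,Z^\infty)+O(a_k).\tag{22}$$

Since $y^k$ depends linearly on $C_{\mu_k}-Z^k$, (16) follows. By (16) and Theorem 1, accuracy $\epsilon$ needs $\log_2\log_2(1/\epsilon)+O(1)$ iterations. All but $k_0$ of them take at most three steps. □

## 5 Relations to existing methods

*Splitting and scaling.* In [1], a scalar step size is adjusted to balance the two parts of the merit function. In (7), this scalar is replaced by a congruence, and the balance is restored after every step. Splitting methods were applied to barrier problems by Lin, Ma, Ye and Zhang [19].

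The scaling is of Nesterov–Todd type [20]. The step (7) agrees to second order with the geodesic Newton step of Permenter [21], which has $\exp(D)$ in place of $Y$. Short steps along perturbed problems are familiar from infeasible interior-point methods; see, for example, [22]. We claim no novelty for Lemmas 1 and 2 or for the order of the bound in Theorem 1.

*The end of the central path.* Real algebraic geometry was used to prove convergence of the SDP central path in [23]. Scaled limits for a special class of degenerate SDPs were obtained in [24], and the rates at which eigenvalues vanish were related to the singularity degree in [5]. Basu and Mohammad-Nezhad [25] compute symbolically a power reparametrization that makes the path analytic at zero. Method 1 never needs this power.

The proof of Lemma 3 is Levelt's filtration argument for differential equations with a regular singular point [26], applied to (9).

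*Long steps and regular systems.* Grouping variables by their order of magnitude in order to take a long step recalls the layered steps of Vavasis and Ye [27] for linear programming. There the layers consist of coordinates, so there is no continuous flag to find. The slowly vanishing threshold $\omega_k$ follows the identification technique of [28].

Theorem 2 plays the role of a deflation, that is, the replacement of a singular system by a regular one. General deflation [29] may double the number of unknowns at each of its stages. General real algebraic algorithms attain a $\log\log(1/\epsilon)$ dependence on the accuracy, but with a factor exponential in the dimension [30]. In Theorem 2, the orthogonality of primal and dual directions gives regularity in one stage, with fewer than $n^2/2$ unknowns.

## 6 Implementation issues

### 6.1 How to solve the subproblems

For $W\in S^n$, we have $\Pi_G^\perp W=G^T\mathcal A^*(\lambda)G$, where

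$$\mathcal A\big(GG^T\mathcal A^*(\lambda)GG^T\big)=\mathcal A(GWG^T).$$

This $m\times m$ system is consistent even if some constraints are redundant. A splitting step needs its factorization, a spectral decomposition and a Cholesky factorization.

A Gauss–Newton step is a linear least-squares problem with $O(n^4)$ equations and $O(n^2)$ unknowns. Its matrix is obtained by differentiating the tableau, as in the proof of Theorem 2(b). The cost is polynomial, but considerably higher than that of a splitting step.

### 6.2 How far one can step without the flag

If Step 2 is omitted, one still gets superlinear predictions at the cost of an ordinary interior-point step. The order that we can guarantee then depends on the problem.

**Proposition 1** *Let Assumption 1 hold, let $\eta$ be as in Lemma 3, and fix $0<\theta<2\eta$. If $G$ is a factor with $\delta(G,\mu)\le\mu$ and $M=M(G,\mu)$, then, as $\mu\to0$,*

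$$\delta\big(G\mu^{\theta M},\mu^{1+\theta}\big)=O\big(\mu^{\eta-\theta/2}\log(1/\mu)\big).$$

*Proof* By Lemmas 1–3, $GT_*=F\mu^\Gamma(I+O(\mu^\eta))$ and $T_*^{-1}MT_*=\Gamma+O(\mu^\eta)$. Since $\Gamma\succeq0$, the variation-of-constants formula gives

$$T_*^{-1}\mu^{\theta M}T_*=\mu^{\theta\Gamma}+O\big(\mu^\eta\log(1/\mu)\big).$$

Using $\Gamma\preceq I/2$, we obtain

$$G\mu^{\theta M}T_*=F\mu^{(1+\theta)\Gamma}\Big(I+O\big(\mu^{\eta-\theta/2}\log(1/\mu)\big)\Big).$$

Now apply (8) and (5). □

### 6.3 How to stop

We return to the concern of [1, Sect. 6.5]. With more accurate centering, the difference between consecutive iterates measures the true error.

**Theorem 4** *Let Assumption 1 hold, and run Method 1 with $\epsilon_k=\mu_k^2$. Then the number of steps per iteration is bounded by a constant depending on the problem. The errors $e_k=\|(X^k,Z^k)-(X^\infty,Z^\infty)\|$ satisfy*

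$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k^2}\in(0,\infty),\qquad \lim_{k\to\infty}\frac{\|(X^{k+1},Z^{k+1})-(X^k,Z^k)\|}{e_k}=1.$$

*Proof* Now $a_k=O(\mu_k^\eta)$. The proof of Theorem 3 applies, except for the count of splitting steps. For large $k$, the prediction has residual $O(2^k\mu_k^\eta)\le\mu_k^{\eta/2}$. Hence $\lceil\log_2(8/\eta)\rceil$ splitting steps reach the tolerance $\mu_{k+1}^2=\mu_k^4$.

Since $\langle X(\mu),Z(\mu)\rangle=n\mu$, the power series of Lemma 3 has a first nonconstant term, with an exponent $t\in(0,1]$. Let $h>0$ be the norm of its coefficient. The first equality in (22) and $\delta_k\le\mu_k^2$ give $e_k=(h+o(1))\mu_k^t$. Thus $e_{k+1}/e_k^2\to1/h$. The second limit follows from the triangle inequality. □

This estimate is asymptotically exact, but it is not a certificate at a prescribed finite $k$.

## 7 An example

Consider the problem in $S^3$

$$\text{Minimize }X_{33}\quad\text{subject to}\quad X_{11}=1,\quad X_{23}=0,\quad X_{22}=X_{13},\quad X\succeq0.$$

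In this section $e_i$ denotes the $i$th unit vector. The unique primal and dual solutions are $X^*=e_1e_1^T$ and $Z^*=e_3e_3^T$, so strict complementarity fails. Solving (3) for $\mu<1$ gives

$$G(\mu)=\begin{pmatrix}1&0&0\\0&\sqrt{x+\mu}&0\\x&0&\sqrt\mu\end{pmatrix},\qquad(2x+\mu)(x+\mu)=\mu,\quad x>0.$$

Thus $x=\sqrt{\mu/2}+O(\mu)$, and (8) holds with

$$\Gamma=\operatorname{diag}(0,\tfrac14,\tfrac12),\qquad T_*=I-2^{-1/2}e_3e_1^T,\qquad F=\operatorname{diag}(1,2^{-1/4},1).$$

We can check Theorem 2(b) by hand. The diagonal matrix $F$ only rescales coordinates, so we omit it. Put $E_{ij}=e_ie_j^T+e_je_i^T$. The space $\mathcal N$ consists of the strictly lower triangular matrices, and (15) imposes the following conditions in turn.

| Vector in $\mathcal S_0$ | Weight | Condition on $N$ |
|---|---|---|
| $(X^*,Z^*,1,0)$ | $0$ | $N_{31}=0$ |
| $(E_{12},0,0,0)$ | $1/4$ | $N_{32}=2N_{21}$ |
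| $(e_2e_2^T+E_{13},0,0,0)$ | $1/2$ | $N_{32}=-N_{21}$ |

The first row is all that the linearized optimality conditions provide, even when the ranks of the solutions are known. It leaves $N_{21}$ and $N_{32}$ undetermined. The other two rows come from the intermediate weights, and they force $N=0$.

## 8 Conclusions

The existence of a KKT point is enough to solve an SDP at a quadratic rate in exact arithmetic. Although the optimality conditions may be singular, the equations for the flag of the central path are always regular. Method 1 uses them to square the path parameter with at most three steps per iteration after a finite initial phase, while keeping the usual global bound for path following.

Three questions remain open. We have not bounded the length of the initial phase. We have not analyzed rounding errors or tested the method numerically. Finally, use on problems of the size treated in [1] would require a much cheaper way of solving the flag equations.
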